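\documentclass[10pt]{article}
\usepackage[margin=.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{Predefined-time Linear Consensus over Unknown Unit-Weight Digraphs:\\ Sharp Orders of the Input-Limited Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how short the predefined time of a time-scaled linear consensus protocol can be when the input is bounded and the topology is unknown. The agents apply $u=-\kappa(t)Lx$ with a common gain, over a fixed unit-weight digraph that has a spanning tree. The command must stay below $\bar u$, without clipping, for every initial spread up to $D$. If there are at most $N$ agents, each with at most $\Delta$ in-neighbors, $2\le\Delta\le N$, the least predefined time is $\Theta(N\ln N\ln\Delta)\,D/\bar u$. Thus the time is nearly linear in $N$, although the spectral gap can be $\Delta^{-\Omega(N)}$. When $N$ is also unknown and $U(N)/N$ is nondecreasing, a single gain with peak input $O(U(N))$ on all such digraphs exists if and only if $\sum_N \ln N/U(N)<\infty$. Both results follow from a bound on the speed of the Laplacian flow that is sharp over an exponentially long range of times. For connected undirected graphs the least time is $\Theta(\ln^{3/2}N)\,D/\bar u$. On digraphs, it rises to $\Delta^{\Omega(N)}D/\bar u$ if the gain is of the usual trigonometric or fixed-power type, or if one link may fail at an unknown instant. The gains are then applied to the simultaneous arrival of constant-speed vehicles at a stationary target, assuming exact measurements, an ideal autopilot, nonsingular lead angles and sufficient initial range.

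\medskip
\noindent\emph{\textbf{Keywords}}--- Predefined-time convergence, input constraints, directed graphs, fully distributed design, simultaneous arrival.
\end{abstract}

\section{Introduction}\label{sec:intro}
Constant-speed vehicles can reach a common point at the same instant by agreeing on their time-to-go during flight. The agreement has to be complete before arrival, and it has to be produced by bounded steering. Predefined-time protocols meet the first requirement by multiplying a linear consensus law by a gain that diverges at a chosen deadline. The second requirement restricts how early that deadline can be.

The work in \cite{wang} established prescribed-time consensus and containment by time scaling, with gains selected from Laplacian eigenvalues. Building on it, the authors of \cite{source} combined a distributed observer, a time-to-go consensus law and an autopilot over directed graphs, for teams in which only some vehicles sense the target. They observed that actuator constraints and the gains together fix a minimum achievable convergence time, and left this time for further study. The work in \cite{xie} obtained semi-global prescribed-time stabilization of a linear plant by bounded linear time-varying feedback, and \cite{abdelaal} derived limits on prescribed-time regulation in terms of gain budgets. The survey \cite{bingol} stresses that distributed protocols may still need global graph quantities at the design stage, and that their feasibility limits depend on the graph.

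Spectral estimates do not settle the question, since averaging can be exponentially slow \cite{olshevsky}. The quantity that matters is the speed $\|Le^{-sL}\|_\infty$ of the Laplacian flow. The closest earlier estimate that we know is the steepest increase property of phase-type densities \cite{yao,he}, which implies $s\|Le^{-sL}\|_\infty\le 2(N-1)$. That estimate does not improve as $s$ grows, and leads only to a time of order $N^2\ln N$ on unit-weight digraphs. Path lengths of individual trajectories have been studied for gradient flows \cite{gupta}. A gain chosen without knowledge of the graph poses a different problem, because the worst graph changes from one instant to the next.

In this work, we find the order of the minimum time for the protocol $u=-\kappa(t)Lx$ with a common gain and an unclipped command, when the graph is unknown. Graphs have unit weights and a spanning tree, and are fixed unless stated otherwise. Times below are in units of $D/\bar u$, the initial spread divided by the input bound. The main contributions are as follows.

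First, for at most $N$ agents with in-degree at most $\Delta$, $2\le\Delta\le N$, we show that the largest value of $s\|Le^{-sL}\|_\infty$ has order $N\ln\min\{\Delta,\ln s\}/\ln s$, whenever $s\ge N^8$ and this expression is at least $8$. The upper bound replaces the number of agents by the number of modes that are still slow at time $s$.

Second, we deduce that the minimum predefined time has order $N\ln N\ln\Delta$, which is $N\ln^2N$ without a degree bound. When the team size is unknown as well, a convergent-series test decides which growth rates $U(N)$ of the peak input, with $U(N)/N$ nondecreasing, can be achieved. One explicit gain is within a factor $O((\ln\ln N)^2)$ of the optimum as $N\to\infty$.

Finally, we identify what this nearly linear time depends on. Undirected links reduce it to order $\ln^{3/2}N$. The gain of \cite{source}, however tuned, needs time $\Delta^{\Omega(N)}$ on some strongly connected digraphs. So does every gain that must keep the command within its bound after one link failure.

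Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} proves the main results and applies them to the nonlinear kinematics. Section~\ref{sec:eval} evaluates the three variants above, and Section~\ref{sec:conc} concludes.

\section{Background and Problem Formulation}\label{sec:problem}
Consider planar vehicles approaching a stationary target. Vehicle $i$ has constant speed $V_i$, range $r_i$, lead angle $\sigma_i$ and lateral acceleration $a_i$. Its kinematics, and the time-to-go estimate used in \cite{source}, are
\begin{equation}\label{eq:kin}
\dot r_i=-V_i\cos\sigma_i,\qquad \dot\sigma_i=\frac{a_i}{V_i}+\frac{V_i\sin\sigma_i}{r_i},\qquad
t_{\mathrm{go}_i}=\frac{r_i}{V_i}\Big(1+\frac{\sin^2\sigma_i}{k_i}\Big),\quad k_i>6 .
\end{equation}
The predicted arrival time $x_i=t+t_{\mathrm{go}_i}$ obeys $\dot x_i=F_i+B_ia_i$. Hence $\dot x_i=u_i$ under the command
\begin{equation}\label{eq:cmd}
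a_i=\frac{u_i-F_i}{B_i},\qquad F_i=1-\cos\sigma_i+\frac{\sin^2\sigma_i\cos\sigma_i}{k_i},\qquad B_i=\frac{r_i\sin2\sigma_i}{k_iV_i^2}.
\end{equation}

Set $a_{ij}=1$ if agent $i$ \emph{listens to} agent $j\ne i$, and $a_{ij}=0$ otherwise. The in-degree is $d_i=\sum_ja_{ij}$, and the Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The time-scaled protocol is
\begin{equation}\label{eq:prot}
\dot x=u=-\kappa(t)Lx,\qquad 0\le t<T,\qquad K(t)=\int_0^t\kappa .
\end{equation}

\begin{assumption}\label{asm}
The graph is fixed, has at least two nodes, and has a spanning tree. That is, every node listens, directly or through other nodes, to a common root.
\end{assumption}

For integers $2\le\Delta\le N$, let $\G(N,\Delta)$ be the set of such graphs with at most $N$ nodes and in-degrees at most $\Delta$. Write $P_s=e^{-sL}$ and $\osc x=\max_ix_i-\min_ix_i$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We use two known results.

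\begin{lemma}[{\cite[Theorem $3'$]{chebotarev}}]\label{lem:forest}
Call a forest any set $F$ of links in which each node listens to at most one node and there is no cycle. Then $\det(I+\rho L)=\sum_F\rho^{|F|}$.
\end{lemma}

\begin{lemma}[\cite{liskevich}]\label{lem:LP}
If $L$ is symmetric and $2\le p<\infty$, then $\|e^{-zL}\|_{p}\le1$ for all complex $z$ with $|\arg z|\le\arcsin(2\sqrt{p-1}/p)$.
\end{lemma}

\begin{definition}
A \emph{schedule} with deadline $T$ is a continuous $\kappa:[0,T)\to[0,\infty)$ with $K(t)\to\infty$ as $t\to T$. Its \emph{peak input} on a graph is the supremum of $\|u(t)\|_\infty$ over $t<T$ and over initial states with $\osc x(0)\le D$. For a class $\mathcal C$ of graphs, $T_{\min}(\mathcal C)$ is the least deadline of a schedule whose peak input is at most $\bar u$ on every graph of $\mathcal C$.
\end{definition}

\begin{remark}\label{rem:cons}
The solution of \eqref{eq:prot} is $x(t)=P_{K(t)}x(0)$. Since $P_s$ is invertible and fixes constant vectors, $K\to\infty$ is necessary for consensus at $T$ from a nonconstant state. It is sufficient by Lemma~\ref{lem:basic} below.
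\end{remark}

\begin{problem}\label{pr}
Determine the order of $T_{\min}(\G(N,\Delta))$. If no bound on the number of agents is available, determine how slowly the peak input of a single schedule can grow with that number.
\end{problem}

\section{Topology-Independent Predefined-time Design}\label{sec:main}
Define the \emph{speed} of a graph by
\begin{equation}\label{eq:g}
g(s)=\max_{\osc x\le1}\|LP_sx\|_\infty=\tfrac12\|LP_s\|_\infty .
\end{equation}
The equality holds because the rows of $LP_s$ sum to zero. The largest input at time $t$ is then $D\kappa(t)g(K(t))$.

\begin{lemma}\label{lem:basic}
The function $g$ is continuous, positive and nonincreasing, with $g(0)=\max_id_i$. For every eigenvalue $\lambda$ of $L$, $g(s)\ge\frac12|\lambda|e^{-s\re\lambda}$. On $\G(N,\Delta)$, with $M=\Delta^{3N}$,
\begin{equation}\label{eq:tail}
\osc P_sx\le2e^{-s/M}\osc x,\qquad g(s)\le2\Delta e^{-s/M}.
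\end{equation}
\end{lemma}
\begin{proof}
The stochastic matrix $P_s$ does not increase $\osc$, and an induced norm dominates the spectral radius. The first claims follow from this and \eqref{eq:g}.

The matrix $A=I-L/(2\Delta)$ is stochastic, has a positive diagonal, and has all its positive entries at least $1/(2\Delta)$. If $o$ is a root, then $A^l(i,o)\ge(2\Delta)^{-N}$ for all $i$ when $l=N$, and hence for all $l\ge N$. Moreover $P_N=\E A^Z$, where $Z$ is Poisson with mean $2\Delta N$, and $\Pb(Z\ge N)\ge1/2$ by Chebyshev's inequality. So $P_N$ contracts $\osc$ by the factor $1-\frac12(2\Delta)^{-N}$. Since $2N(2\Delta)^N\le M$, \eqref{eq:tail} follows.
\end{proof}

\begin{lemma}\label{lem:red}
Let $\psi$ be positive, continuous and integrable on $[0,\infty)$. The equation
\begin{equation}\label{eq:sched}
\int_0^{K(t)}\psi=\frac tT\int_0^\infty\psi
\end{equation}
defines a schedule with $\kappa\,\psi(K)=T^{-1}\int_0^\infty\psi$. For every finite class $\mathcal C$ satisfying Assumption~\ref{asm},
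\begin{equation}\label{eq:Tmin}
T_{\min}(\mathcal C)=\frac D{\bar u}\int_0^\infty\bar g(s)\,ds,\qquad \bar g(s)=\max_{\mathcal C}g(s).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows on differentiating \eqref{eq:sched}. An admissible schedule satisfies $D\kappa\,\bar g(K)\le\bar u$, and integration over $[0,T)$ gives $D\int\bar g\le\bar uT$. The choice $\psi=\bar g$ attains equality.
\end{proof}

It remains to estimate $\bar g(s)$ at each $s$. To this end, let
\[
R_\rho=(I+\rho L)^{-1}=\frac1\rho\int_0^\infty e^{-v/\rho}P_v\,dv,\qquad n(\rho)=\tr R_\rho=\sum_\lambda\frac1{1+\rho\lambda}.
\]
The trace $n(\rho)$ is a smoothed count of the modes slower than $1/\rho$. It is also the mean number of roots of a random forest \cite{avena}. It lies in $[1,N]$, since $R_\rho$ is stochastic, $0$ is an eigenvalue of $L$, and all eigenvalues have $\re\lambda\ge0$. Let $X$ be the Markov chain with generator $-L$. The next lemma shows that when there are few slow modes, $X$ usually returns to its current state.

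\begin{lemma}\label{lem:ret}
For any Laplacian, $n(\rho)$ is nonincreasing. Let $\pi_j=\Pb_j(X_v\ne j\text{ for all }v\in[\rho,\rho+\tau])$, where $\rho,\tau>0$. Then, for every initial distribution,
\[
\E\int_0^\tau\pi_{X_v}\,dv\le e\rho\,n(\rho).
\]
\end{lemma}
\begin{proof}
Fix $j$. Put $p(v)=P_v(j,j)$ and $G_j(z)=\int_0^zp$. The function $\nu(z)=\sum_la_{jl}\Pb_l(X\text{ avoids }j\text{ on }[0,z])$ is nonincreasing. The classical decomposition at the last exit from $j$ \cite{kingman} gives
\begin{equation}\label{eq:last}
\Pb_j(X\text{ avoids }j\text{ on }[z,z'])=\int_0^zp(v)\nu(z'-v)\,dv,\qquad z\le z'.
\end{equation}
For $z=z'$ this reads $1-p=p*\nu$. Taking Laplace transforms,
\[
R_\rho(j,j)=\Big(1+\int_0^\infty e^{-z/\rho}\nu(z)\,dz\Big)^{-1},
\]
which is nonincreasing in $\rho$.

Equation \eqref{eq:last} also gives $G_j(\tau)\nu(\tau)\le1$ and $\pi_j\le G_j(\rho)\nu(\tau)$. Therefore $G_j(\tau)\pi_j\le G_j(\rho)\le e\rho R_\rho(j,j)$. By the strong Markov property, the expected time spent at $j$ during $[0,\tau]$ is at most $G_j(\tau)$ from any start. Summing over $j$ completes the proof.
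\end{proof}

\begin{lemma}[Speed and Slow Modes]\label{lem:key}
For every graph with at most $N$ nodes and every $s>0$,
\[
s\,g(s)\le C\,n(s/N^4).
\]
\end{lemma}
\begin{proof}
Write $m(s)=sg(s)$, and assume $L\ne0$. We first prove the implication
\begin{equation}\label{eq:imp}
g(4s)\ge g(s)/8\quad\Longrightarrow\quad m(s)\le2^{30}n(\rho),\qquad\text{where }\rho=2^{17}s/m(s)^2 .
\end{equation}
Suppose that it fails at $s$. Put $\gamma=g(s)$, $m=m(s)$ and $\tau=1/(64\gamma)$. Then $\tau/\rho=2^{-23}m>128\,n(\rho)$. In particular, $\rho\le\tau$ and $3\tau\le s$.

Choose $x\in[0,1]^N$ and a node $i$ such that $y(v)=P_vx$ has $y_i'(4s)=g(4s)$. The sign can be arranged by replacing $x$ with $\mathbf 1-x$. For $v\ge2s$ we have $y''(v)=(LP_s)LP_{v-s}x$, and so
\[
\|y'(v)\|_\infty\le\gamma,\qquad\|y''(v)\|_\infty\le2\gamma^2 .
\]
Start $X$ at $i$. For $0\le v\le2s$, set
\[
Q_v=y_{X_v}(4s-v),\qquad Z_v=y'_{X_v}(4s-v).
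\]
Both are martingales, and $Q_v\in[0,1]$. Since $Z_v\le\gamma$ and $\E Z_v\ge\gamma/8$, we have $\Pb(Z_v\ge\gamma/16)\ge1/15$.

Let $s'=\tau\lceil s/\tau\rceil$, so that $s'+2\tau\le2s$. Let $S$ be the random set of $v\in[0,s']$ such that $Z_v\ge\gamma/16$ and $X_{v+z}=X_v$ for some $z\in[\rho,\rho+\tau]$. Apply Lemma~\ref{lem:ret} to each of the $s'/\tau$ consecutive windows of length $\tau$. The times without such a return have expected measure at most $es'/128<s'/30$. Hence
\begin{equation}\label{eq:ES}
\E|S|\ge s'/15-s'/30\ge s/30 .
\end{equation}
Each return forces $Q$ to drop. Indeed, for $v\in S$ and its return lag $z\le2\tau$, Taylor's formula gives
\begin{equation}\label{eq:drop}
Q_v-Q_{v+z}\ge z\gamma/16-\gamma^2z^2\ge z\gamma/32 .
\end{equation}

Select $v_1\in S$ within $\rho$ of $\inf S$, with a return lag $z_1$. Then select $v_{l+1}\in S\cap[v_l+z_l,\infty)$ within $\rho$ of the infimum of that set, and continue until the set is empty. The intervals $[v_l,v_l+z_l]$ do not overlap, while the intervals $[v_l-\rho,v_l+z_l]$ cover $S$. Thus $\sum_lz_l\ge|S|/2$.

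Let $\epsilon=\rho\gamma/64$, and let $J(\alpha)$ count the downcrossings of $[\alpha,\alpha+\epsilon]$ by $Q$. By \eqref{eq:drop}, the $l$th interval contains such a downcrossing for a set of levels $\alpha$ of measure at least $z_l\gamma/32-\epsilon\ge z_l\gamma/64$. Therefore $\int_0^1J(\alpha)\,d\alpha\ge\gamma|S|/128$. Doob's downcrossing inequality gives $\epsilon\,\E J(\alpha)\le1-\alpha$. Together with \eqref{eq:ES}, this yields
\[
\frac{\gamma s}{3840}\le\frac1{2\epsilon}=\frac{32}{\rho\gamma},\qquad\text{that is,}\qquad\rho\le122880\,\frac s{m^2}<2^{17}\frac s{m^2}.
\]
This contradiction proves \eqref{eq:imp}.

If $g(4s)<g(s)/8$, then $m(4s)<m(s)/2$. Otherwise \eqref{eq:imp} gives $m(s)\le2^{30}N$, so that $\rho\ge2^{-43}s/N^2$. As $m(4s)\le4m(s)$, in both cases
\[
m(4s)\le\max\big\{m(s)/2,\ 2^{32}n(2^{-43}s/N^2)\big\}.
\]
Iterating toward $s=0$, where $m$ vanishes, gives
\[
m(s)\le2^{32}\sup_{l\ge0}2^{-l}\,n(2^{-45}4^{-l}s/N^2)\le2^{32}n(2^{-45}s/N^4).
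\]
The last step holds because the terms with $2^l\ge N$ are at most $1$. Finally, $\rho\,n(\rho)=\int_0^\infty e^{-v/\rho}\tr P_v\,dv$ is nondecreasing, so $n(2^{-45}\rho)\le2^{45}n(\rho)$.
\end{proof}

The unit weights now limit the number of slow modes.

\begin{lemma}\label{lem:count}
On $\G(N,\Delta)$, for $\rho\ge e$ and $\delta=\min\{\Delta,\ln\rho\}$,
\[
n(\rho)\le1+N\,\frac{2+\ln(1+\delta)}{\ln\rho}.
\]
\end{lemma}
\begin{proof}
We may take $N$ to be the actual number of nodes. Let $H=\{i:d_i>\delta\}$. Let $\tilde L$ be $L$ with the rows in $H$ set to zero, and define $\tilde R_\rho$ and $\tilde n$ from $\tilde L$.

In the modified graph, every node still has a path to $H$ or to the root. So there is a forest with at least $N-|H|-1$ links. Each node has at most $1+\delta$ choices in a forest. Lemma~\ref{lem:forest} therefore gives
\[
\det(I+\rho\tilde L)\ge\rho^{N-|H|-1},\qquad\det(I+\tilde L)\le(1+\delta)^N .
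\]
The derivative of $\ln\det(I+\rho\tilde L)$ with respect to $\ln\rho$ is $N-\tilde n(\rho)$, which is nondecreasing by Lemma~\ref{lem:ret}. Hence
\[
(N-|H|-1)\ln\rho-N\ln(1+\delta)\le(N-\tilde n(\rho))\ln\rho .
\]
Equivalently,
\begin{equation}\label{eq:low}
\sum_{j\notin H}\tilde R_\rho(j,j)=\tilde n(\rho)-|H|\le1+\frac{N\ln(1+\delta)}{\ln\rho}.
\end{equation}
This proves the lemma if $H$ is empty.

Otherwise $\delta=\ln\rho$. The row $R_\rho(j,\cdot)$ is the law of $X$, started at $j$, at an independent exponential time of mean $\rho$. Splitting according to whether $X$ has visited $H$ by then,
\[
R_\rho(j,j)\le\mathbf 1_{\{j\notin H\}}\tilde R_\rho(j,j)+\max_{i\in H}R_\rho(i,j).
\]
For $i\in H$, the identity $(1+\rho d_i)R_\rho(i,j)=\mathbf 1_{\{i=j\}}+\rho\sum_la_{il}R_\rho(l,j)$ gives $R_\rho(i,j)\le\big(1+\sum_lR_\rho(l,j)\big)/\delta$. These bounds sum over $j$ to $2N/\delta$. Adding \eqref{eq:low} finishes the proof.
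\end{proof}

For the lower bound we combine two classical effects: slow escape from a chain with resets, and the weak damping of directed cycles \cite{dmitriev}. Fix integers $q,h\ge2$ and $1\le w_1\le b$, and put $w_2=\dots=w_h=b$. A \emph{module} has chain nodes $1,\dots,h$ and $b$ base nodes. Each base node listens only to chain node $1$. Chain node $l$ listens to chain node $l+1$ and to $w_l$ base nodes of its own module. The \emph{ring} consists of $q$ modules in a cycle, where node $h+1$ of a module means node $1$ of the next. It is strongly connected, with $q(h+b)$ nodes and in-degrees at most $b+1$. Put
\[
\Pi=\prod_{l=1}^h(1+w_l),\qquad W=\sum_{l=1}^{h+1}\prod_{j=l}^h(1+w_j)\in[\Pi,2\Pi].
\]

\begin{lemma}\label{lem:ring}
Let $\omega=e^{2\pi\mathrm i/q}$. If $W>12hq^2$, the Laplacian of the ring has an eigenvalue $\lambda$ with $|W\lambda-(1-\omega)|<q^{-2}$. In particular,
\[
|\lambda|\ge\frac3{qW},\qquad\re\lambda\le\frac{21}{q^2W}.
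\]
For $q=2$, this eigenvalue can be taken real.
\end{lemma}
\begin{proof}
In one module, assign the value $1$ to the base nodes and $1-\lambda Y_l$ to chain node $l$, where
\begin{equation}\label{eq:Y}
Y_1=1,\qquad Y_{l+1}=1+(1+w_l-\lambda)Y_l .
\end{equation}
Multiply all values by $\omega$ on passing to the next module. Substitution shows that this is an eigenvector for $\lambda$ provided that $1-\lambda Y_{h+1}=\omega(1-\lambda)$, that is,
\begin{equation}\label{eq:char}
\big[W\lambda-(1-\omega)\big]+\lambda\,(Y_{h+1}-W-\omega)=0 .
\end{equation}
Here $Y_{h+1}=\sum_{l=1}^{h+1}\prod_{j=l}^h(1+w_j-\lambda)$. On the disc $|W\lambda-(1-\omega)|\le q^{-2}$ we have $|\lambda|\le3/W$ and $h|\lambda|\le1$. Thus
\[
|Y_{h+1}-W|\le W\big((1+|\lambda|/2)^h-1\big)\le Wh|\lambda|\le3h .
\]
The second term of \eqref{eq:char} has modulus at most $12h/W<q^{-2}$. By Rouch\'e's theorem, \eqref{eq:char} has exactly one root in the disc. For $q=2$, it is real by conjugation symmetry. The two estimates follow from $|1-\omega|\ge4/q$ and $\re(1-\omega)\le2\pi^2/q^2$.
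\end{proof}

\begin{theorem}[Worst-Case Speed]\label{thm:env}
Let $\bar g$ be the maximum of $g$ over $\G(N,\Delta)$, and let
\[
\Phi(s)=N\,\frac{\ln\min\{\Delta,\ln s\}}{\ln s}.
\]
\begin{enumerate}
\item[(a)] For all $s>0$, $s\bar g(s)\le CN$.
\item[(b)] For $s\ge N^8$, $s\bar g(s)\le C(1+\Phi(s))$.
\item[(c)] If $s\ge N^8$ and $\Phi(s)\ge8$, some strongly connected graph in $\G(N,\Delta)$ has $sg(s)\ge c\,\Phi(s)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:key} and $n\le N$. If $s\ge N^8$, then $n(s/N^4)\le n(\sqrt s)$, and Lemma~\ref{lem:count} gives (b).

For (c), put $\xi=\ln s$ and $\ell=\ln\min\{\Delta,\xi\}$, and take
\[
q=\lfloor\Phi(s)/4\rfloor\in[2,N],\qquad b=\min\{\Delta-1,\lfloor\sqrt\xi\rfloor\}.
\]
Then $\ln(1+b)\ge\ell/2$. As $h\ge1$ and $w_1\in\{1,\dots,b\}$ vary, the values $\Pi=(1+w_1)(1+b)^{h-1}$ start at $2$ and have consecutive ratios at most $2$. Choose them so that $s/q^2\le\Pi\le2s/q^2$. Since $\Pi\ge s^{3/4}>1+b$, we have $h\ge2$.

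From $(1+b)^{h-1}\le s$ we get $h\le1+2\xi/\ell$. Also $1\le b\le\sqrt\xi\le\xi/\ell$. So the ring has $q(h+b)\le4q\xi/\ell\le N$ nodes. As $N\ge\Phi(s)\ge8$, we have $W\ge N^6>12N^2\ge12hq^2$. Finally $s\le q^2W\le4s$, and Lemmas~\ref{lem:basic} and~\ref{lem:ring} give $sg(s)\ge\frac38e^{-21}q\ge c\,\Phi(s)$.
\end{proof}

We can now answer the first part of Problem~\ref{pr}.

\begin{theorem}[Minimum Predefined Time]\label{thm:min}
For the protocol \eqref{eq:prot} and all $2\le\Delta\le N$,
\[
c\,N\ln N\ln\Delta\ \le\ \frac{\bar u}D\,T_{\min}\big(\G(N,\Delta)\big)\ \le\ C\,N\ln N\ln\Delta .
\]
The same bounds hold for the subclass of strongly connected graphs.
\end{theorem}
\begin{proof}
We estimate the integral in \eqref{eq:Tmin}, using $\xi=\ln s$. The interval $[0,1]$ contributes at most $\Delta$. By Theorem~\ref{thm:env}(a), the interval $[1,N^8]$ contributes at most $CN\ln N$. By part (b), the interval $[N^8,M^2]$ contributes at most
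\[
C\int_{8\ln N}^{6N\ln\Delta}\Big(1+\frac{N\ln\Delta}\xi\Big)d\xi\le CN\ln\Delta\ln N .
\]
For $s\ge M^2$, \eqref{eq:tail} gives $\bar g(s)\le2\Delta e^{-\sqrt s}$, which contributes at most $4\Delta$.

For the lower bound, let $N$ exceed a large absolute constant, and let $N^{1/4}\le\xi\le N^{1/2}$. Then $s\ge N^8$ and $\Phi(s)\ge N\ln\Delta/(4\xi)\ge8$. Part (c) gives
\[
\int_0^\infty\bar g\ \ge\ c\int_{N^{1/4}}^{N^{1/2}}\frac{N\ln\Delta}{4\xi}\,d\xi=\frac c{16}N\ln\Delta\ln N .
\]
For the remaining values of $N$, the two-node cycle has $\int g=1/2$.
\end{proof}

The second part of Problem~\ref{pr} concerns a design that uses no global information at all.

\begin{theorem}[Unknown Number of Agents]\label{thm:univ}
Fix $T>0$, and let $U(N)>0$, $N\ge2$, be such that $U(N)/N$ is nondecreasing. The following are equivalent.
\begin{enumerate}
\item[(i)] There are a schedule with deadline $T$ and a constant $C_U$ such that, for every $N$, the peak input is at most $C_UU(N)D/T$ on every $N$-node unit-weight graph satisfying Assumption~\ref{asm}.
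\item[(ii)] $\displaystyle\sum_{N\ge2}\frac{\ln N}{U(N)}<\infty$.
\end{enumerate}
Moreover, on these graphs the schedule
\begin{equation}\label{eq:triple}
K(t)=\exp\exp\exp\Big(\frac T{T-t}\Big)-\exp\exp\exp(1)
\end{equation}
has peak input $O\big(N\ln^2N\,(\ln\ln N)^2\big)D/T$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Let $\bar g_N$ be the maximum of $g$ over $\G(N,N)$, and put $\Gamma(s)=\sup_N\bar g_N(s)/U(N)$. This function is nonincreasing and bounded, because $\bar g_N\le N$. Since $U$ is increasing, (i) says that $T\kappa\,\Gamma(K)$ is bounded. Integrating, (i) implies $\int\Gamma<\infty$. Conversely, if $\int\Gamma<\infty$, then $\psi(s)=\int_{s-1}^s\Gamma(\max\{v,0\})\,dv$ is a continuous integrable majorant of $\Gamma$, and \eqref{eq:sched} gives (i). It remains to show that $\int\Gamma<\infty$ is equivalent to (ii).

For large $\xi=\ln s$, take $N=\Delta=\lceil\xi\rceil$. Then $s\ge N^8$ and $\Phi(s)\ge\ln\xi\ge8$. Theorem~\ref{thm:env}(c) gives $s\Gamma(s)\ge c\ln N/U(N)$. Integration in $\xi$ shows that (ii) is necessary.

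For sufficiency, let $s$ be large. Theorem~\ref{thm:env} and \eqref{eq:tail} give
\begin{equation}\label{eq:three}
s\bar g_N(s)\le CN\times
\begin{cases}
1,&s<N^8,\\
(\ln\xi)/\xi,&N^8\le s\le N^{6N},\\
se^{-\sqrt s},&s>N^{6N}.
\end{cases}
\end{equation}
In the middle case we used $1\le6N(\ln\xi)/\xi$. This is clear if $N\ge\xi$, and follows from $\xi\le6N\ln N$ otherwise.

Put $\chi(z)=U(\lceil z\rceil)/\lceil z\rceil$. In the first case of \eqref{eq:three} we have $N>e^{\xi/8}$, and in the second $N\ge\sqrt{\xi/6}$. Hence
\[
s\Gamma(s)\le C\Big(\frac1{\chi(e^{\xi/8})}+\frac{\ln\xi}{\xi\,\chi(\sqrt{\xi/6})}+\frac{se^{-\sqrt s}}{\chi(2)}\Big).
\]
The last term is integrable in $\xi$. Substitute $z=e^{\xi/8}$ in the first term and $z=\sqrt{\xi/6}$ in the second. Both integrals converge if $\int^\infty\frac{\ln z}{z\chi(z)}\,dz$ does, which is (ii).

Finally, for \eqref{eq:triple} put $S=K+\exp\exp\exp(1)$. Differentiation gives
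\[
T\kappa=S\,\ln S\,\ln\ln S\,(\ln\ln\ln S)^2 .
\]
While $s=K$ is below a large absolute constant, $T\kappa\,\bar g_N(s)\le CN$. Afterwards $T\kappa\le Cs\,\xi\ln\xi\,(\ln\ln\xi)^2$. Multiplying by the bound on $\bar g_N$ in each case of \eqref{eq:three} gives the stated peak input.
\end{proof}

\begin{remark}
For example, the growth rate $N\ln^2N(\ln\ln N)^{1+\varepsilon}$ can be achieved for every $\varepsilon>0$, but not for $\varepsilon=0$. Thus no single schedule attains the order in Theorem~\ref{thm:min}, with $\Delta=N$, for all team sizes.
\end{remark}

We now return to the kinematics \eqref{eq:kin}. As in \cite{source}, the vehicles know their own states in a common frame, and some of them measure the target position exactly. The \emph{sensing graph} has the target as an additional node, which is a root and listens to nobody. Each coordinate of the target estimates follows \eqref{eq:prot} on this graph, with any schedule of deadline $t_p$. By Remark~\ref{rem:cons}, all estimates are exact at $t_p$. The vehicles fly straight until then, and we take $t_p$ as the new origin of time. They next apply \eqref{eq:cmd} and \eqref{eq:prot} on an \emph{actuation graph} satisfying Assumption~\ref{asm}, and set $u=0$ for $t\ge T$.

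\begin{theorem}[Simultaneous Arrival]\label{thm:arr}
Suppose that the commanded accelerations are realized exactly, and that the schedule has peak input at most $\bar u$ on the actuation graph. Let $0<\mu\le1/4$. Assume that at $t=0$, for every $i$,
\[
\osc x\le D,\qquad\cos\sigma_i>0,\qquad2\mu\le\sin^2\sigma_i\le1-2\mu,\qquad T_i:=\frac{r_i}{V_i}\ge\frac{3k_i(T+D)}\mu .
\]
Then all vehicles first reach the target at the same instant, and until then
\[
|a_i|\le\frac{2k_iV_i(1+\bar u)}{T_i\sqrt\mu}.
\]
Conversely, $|a_i|\ge k_iV_i(|u_i|-1)/(2T_i)$ on $[0,T)$.
\end{theorem}
\begin{proof}
Fix $i$, and put $\epsilon=(T+D)/T_i\le\mu/(3k_i)$. On $[0,T)$, as long as the command is defined, $x_i$ stays between the extreme initial values. So $t_{\mathrm{go}_i}$ and $r_i/V_i$ each change by at most $\epsilon T_i$. Their ratio is $1+\sin^2\sigma_i/k_i\le7/6$, and it changes by at most $\frac{13}6\epsilon/(1-\epsilon)\le3\epsilon$. It follows that
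\[
\mu\le\sin^2\sigma_i\le1-\mu,\qquad|\sin2\sigma_i|\ge\sqrt\mu,\qquad T_i/2\le r_i/V_i\le2T_i .
\]
Thus the command is defined throughout $[0,T)$, with $\cos\sigma_i>0$ and $0\le F_i\le1$. Both acceleration bounds on this interval follow from \eqref{eq:cmd}.

From $T$ onward, the $x_i$ are equal and constant. Since $r_i/V_i\le t_{\mathrm{go}_i}\le7r_i/(6V_i)$, each range vanishes exactly at this common time, provided that the command stays regular. With $u_i=0$,
\[
\frac d{dt}\ln|\sin\sigma_i|=\frac{V_i}{2r_i}\Big(\cos\sigma_i-\frac{k_i}{1+\cos\sigma_i}\Big)\le-\frac{V_i}{r_i}\le\frac d{dt}\ln r_i .
\]
So $\sigma_i\neq0$ while $r_i>0$, and both $|\sin\sigma_i|$ and $|\sin\sigma_i|/r_i$ are nonincreasing. Using $F_i\le(1+1/k_i)\sin^2\sigma_i$, we obtain
\[
|a_i|\le\frac{(k_i+1)V_i^2|\sin\sigma_i|}{2r_i\cos\sigma_i}\le\frac{(k_i+1)V_i}{T_i\sqrt\mu}.\qedhere
\]
\end{proof}

\begin{remark}
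For fixed $\mu$ and $k_i$, the two bounds show that limiting $u_i$ amounts to limiting the lateral acceleration, up to constants. By Theorem~\ref{thm:min}, the choice $T=CN\ln N\ln\Delta\cdot D/\bar u$ serves every actuation graph in $\G(N,\Delta)$. No eigenvalue of either graph enters the design.
\end{remark}

\section{Performance Evaluations}\label{sec:eval}
The evaluations in this section are analytical. Two of them use the following graph. For large $N$, take the ring with
\[
q=2,\qquad h=\lfloor N/4\rfloor,\qquad w_1=b=\min\{\Delta-1,h\},
\]
and call it $G_*$. It is strongly connected and belongs to $\G(N,\Delta)$. Since $1+b\ge\sqrt\Delta$ and $h\ge N/5$, we have $W\ge\Delta^{N/10}>48h$. By Lemma~\ref{lem:ring}, it has a real eigenvalue
\begin{equation}\label{eq:slow}
0<\lambda\le\frac9{4W}\le3\Delta^{-N/10}.
\end{equation}

\subsection{Comparison with Standard Scaling Functions}
The gain in \cite{source} is $\kappa=\zeta-\eta\dot f/f$, where $\zeta,\eta>0$ and $f(t)=\frac T\pi\sin\frac{\pi t}T+t-T$.

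\begin{theorem}\label{thm:std}
For large $N$ and all $\zeta,\eta>0$, this gain has peak input at least $c\,\Delta^{N/10}D/T$ on $G_*$. For fixed $p\ge1$ and all $\beta>0$, the gain $\beta/(T-t)^p$ has peak input at least $c_p\Delta^{N/(10p)}D/T$ on $G_*$, where $c_p>0$ depends only on $p$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, the peak input is at least $D\kappa(0)$, and at least $\frac12D\lambda\kappa e^{-\lambda K}$ at every time.

For the first gain, $|f|\asymp(T-t)^3$ near $T$, so $\kappa e^{-\lambda K}\asymp(T-t)^{3\eta\lambda-1}$. A finite peak requires $3\eta\lambda\ge1$. Then $\kappa(0)\ge2\eta/T\ge2/(3\lambda T)$. Likewise, for $p=1$ a finite peak requires $\beta\lambda\ge1$, and then $\kappa(0)\ge1/(\lambda T)$.

For $p>1$, put $A=T\kappa(0)$, so that $T\kappa=A\big(1+(p-1)K/A\big)^{p/(p-1)}$. Evaluating at $K=0$ and $K=1/\lambda$ shows that the peak is at least
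\[
\frac DT\max\big\{A,\ c_p(A\lambda)^{-1/(p-1)}\big\}\ge\frac DT\min\{1,c_p\}\,\lambda^{-1/p}.
\]
Now apply \eqref{eq:slow}.
\end{proof}

A much steeper singularity, as in \eqref{eq:triple}, therefore gives a much smaller worst-case input. The reason is that it spreads the decay of the very slow modes over the available time.

\subsection{Undirected Topologies}
\begin{theorem}\label{thm:und}
For the class of connected undirected unit-weight graphs with at most $N$ nodes, $T_{\min}=\Theta(\ln^{3/2}N)\,D/\bar u$.
\end{theorem}
\begin{proof}
Take $p=2+\ln N$. Lemma~\ref{lem:LP} and Cauchy's estimate give $s\|LP_s\|_p\le p/(2\sqrt{p-1})$. Since $\|LP_s\|_\infty\le N^{1/p}\|LP_s\|_p$, we get $g(s)\le C\sqrt{\ln N}/s$. Use this on $[1/N,N^4]$, and use $g\le N$ on $[0,1/N]$. The nonzero eigenvalues lie in $[N^{-2},N]$ (see \cite{mohar} for the lower bound). So $g(s)\le N^{3/2}e^{-s/N^2}$, whose integral over $[N^4,\infty)$ is bounded. The upper bound follows from \eqref{eq:Tmin}.

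For the lower bound we may assume that $N$ is large. Consider the hypercube of dimension $d=\lfloor\frac12\log_2N\rfloor$. The Hamming distance $Z$ of $X_s$ from its start is binomial, with parameters $d$ and $\alpha=(1-e^{-2s})/2$. For $1\le s\le2$, differentiating its probabilities gives
\[
g(s)\ge\frac{e^{-2s}\,\E|Z-d\alpha|}{2\alpha(1-\alpha)}\ge c\sqrt d .
\]
The last step uses $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}$ with $Y=Z-d\alpha$.

Replace each vertex by $b\le\sqrt N$ copies, and each edge by a complete bipartite graph. On vectors that are constant on the copies of each vertex, the Laplacian is multiplied by $b$. Taking $b=\lceil1/s\rceil$ gives $\bar g(s)\ge c\sqrt d/s$ for $2N^{-1/2}\le s\le1$. Integration completes the proof.
\end{proof}

\subsection{A Single Link Failure}
The simulations in \cite{source} include link failures. We relax Assumption~\ref{asm} by letting one link disappear at an unknown time, with the graph lying in $\G(N,\Delta)$ both before and after. Let $T_{\mathrm{fail}}$ be the infimum of the deadlines of schedules that keep $\|u\|_\infty\le\bar u$ in all such cases.

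\begin{theorem}\label{thm:fail}
For large $N$,
\[
\tfrac19\Delta^{N/10-1}\le\frac{\bar u}D\,T_{\mathrm{fail}}\le4\Delta^{3N+1}.
\]
The lower bound holds even if the graph and the failing link are known, and the graph remains strongly connected.
\end{theorem}
\begin{proof}
One of the two graphs acts for at least half of the scaled time $K(t)$. By \eqref{eq:tail}, $\|u\|_\infty\le2\Delta D\kappa e^{-K/(2M)}$. The schedule \eqref{eq:sched} with $\psi(s)=e^{-s/(2M)}$ gives the upper bound.

For the lower bound, let $y$ be the eigenvector of $G_*$ constructed in Lemma~\ref{lem:ring}. Since $0\le\lambda Y_l\le\lambda W\le9/4$, we have $\|y\|_\infty\le5/4$. So $x(0)=Dy/3$ is admissible. In the module whose base nodes have value $1$, \eqref{eq:Y} and $\lambda Y_{h+1}=2-\lambda$ give
\[
1-y_h=\lambda Y_h=\frac{2-2\lambda}{1+b-\lambda}\ge\frac{2-2\lambda}\Delta .
\]
Let chain node $h$ stop listening to one base node. The graph stays strongly connected, because chain node $1$ listens to all base nodes. By \eqref{eq:slow}, the new Laplacian $L'$ satisfies $(L'y)_h=\lambda y_h+1-y_h\ge1/\Delta$ for large $N$.

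The failure may occur at any $t<T$. Therefore $\bar u\ge D\kappa(t)e^{-\lambda K(t)}/(3\Delta)$ for all $t$. Integration gives $\bar uT\ge D/(3\Delta\lambda)$, and \eqref{eq:slow} completes the proof.
\end{proof}

\begin{table}[h]
\centering
\caption{Least predefined time of the unclipped protocol \eqref{eq:prot}, in units of $D/\bar u$, for unit weights and large $N$.}
\begin{tabular}{lll}
\toprule
Topology & Gain & Time\\
\midrule
Unknown, fixed, connected, undirected & best schedule & $\Theta(\ln^{3/2}N)$\\
Unknown, fixed, in $\G(N,\Delta)$ & best schedule & $\Theta(N\ln N\ln\Delta)$\\
Known graph $G_*$ & trigonometric or fixed power & $\Delta^{\Omega(N)}$\\
In $\G(N,\Delta)$, one link failure & best schedule & $\Delta^{\Theta(N)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conc}
This paper determined the order of the input-limited predefined time for time-scaled linear consensus over an unknown, fixed, unit-weight digraph with a spanning tree. The time is governed by how many modes can be slow together, and is nearly linear in the team size. Removing all knowledge of that size adds only a slowly growing factor, which a convergent series characterizes. The usual scaling functions need exponential time in the worst case, and so does any schedule that must respect the input bound after a link failure.

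The absolute constants obtained here are very conservative, so the results describe orders of growth. For a small, specified family of graphs, \eqref{eq:Tmin} gives the exact time. The lower bounds apply to the unclipped protocol \eqref{eq:prot} with a common gain. They do not apply to nonlinear designs such as sign-based or max-consensus laws \cite{cortes,xiao}. Measurement noise, delays and autopilot dynamics were not treated.

\begin{thebibliography}{99}\small
\bibitem{wang} Y. Wang, Y. Song, D. J. Hill, and M. Krstic, ``Prescribed-time consensus and containment control of networked multiagent systems,'' \emph{IEEE Trans. Cybern.}, vol. 49, 2019.
\bibitem{source} L. Gopikannan, S. R. Kumar, and A. Sinha, ``Predefined-time one-shot cooperative estimation, guidance, and control for simultaneous target interception,'' arXiv:2601.07744, 2026.
\bibitem{xie} Q. Xie and B. Zhou, ``Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback,'' arXiv:2609.07281, 2026.
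\bibitem{abdelaal} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{bingol} \"O. Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.
\bibitem{olshevsky} A. Olshevsky and J. N. Tsitsiklis, ``Convergence speed in distributed consensus and averaging,'' \emph{SIAM J. Control Optim.}, vol. 48, 2009.
\bibitem{yao} R. Yao, ``A proof of the steepest increase conjecture of a phase-type density,'' \emph{Stochastic Models}, vol. 18, 2002.
\bibitem{he} Q.-M. He, G. Horv\'ath, I. Horv\'ath, and M. Telek, ``Moment bounds of PH distributions with infinite or finite support based on the steepest increase property,'' \emph{Adv. Appl. Probab.}, vol. 51, 2019.
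\bibitem{gupta} C. Gupta, S. Balakrishnan, and A. Ramdas, ``Path length bounds for gradient descent and flow,'' arXiv:1908.01089, 2019.
\bibitem{chebotarev} P. Chebotarev and R. Agaev, ``Forest matrices around the Laplacian matrix,'' \emph{Linear Algebra Appl.}, vol. 356, 2002.
\bibitem{liskevich} V. A. Liskevich and M. A. Perelmuter, ``Analyticity of submarkovian semigroups,'' \emph{Proc. Amer. Math. Soc.}, vol. 123, 1995.
\bibitem{avena} L. Avena and A. Gaudilli\`ere, ``Two applications of random spanning forests,'' \emph{J. Theoret. Probab.}, vol. 31, 2018.
\bibitem{kingman} J. F. C. Kingman, \emph{Regenerative Phenomena}. Wiley, 1972.
\bibitem{dmitriev} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 10, 1946.
\bibitem{mohar} B. Mohar, ``Eigenvalues, diameter, and mean distance in graphs,'' \emph{Graphs Combin.}, vol. 7, 1991.
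\bibitem{cortes} J. Cort\'es, ``Finite-time convergent gradient flows with applications to network consensus,'' \emph{Automatica}, vol. 42, 2006.
\bibitem{xiao} Z. Xiao, Y. Lu, W. Yao, M. Liu, and Y. Wang, ``Simultaneous arrival control for distributed multi-robot systems with curvature and constant-speed constraints,'' arXiv:2607.14781, 2026.
\end{thebibliography}
\end{document}
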